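\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\nnz}{\mathrm{nnz}}

\title{Optimal Online Row Sampling in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online row sampling, the rows of an $n\times d$ matrix $A$ arrive one at a time, and each must be either rescaled and written to the output or dropped for good. Cohen, Musco and Pachocki showed that a spectral approximation with multiplicative error $\epsilon$ and additive error $\delta$ takes $\Theta(d\log\kappa/\epsilon^2)$ rows in this model, where $\kappa=2+\epsilon\norm{A}^2/\delta$. Their low-memory algorithm exceeds this count by a factor $\log d$. The algorithms known to attain it hold either a $d\times d$ matrix or at least as many rows as they output.

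We attain the optimal row count while storing only $d\log\kappa\cdot\mathrm{polylog}(nd)$ rows, whatever the value of $\epsilon$. For graphs with polynomially bounded weights, this gives online spectral sparsifiers with $\Oh(d\log d/\epsilon^2)$ edges from $d\,\mathrm{polylog}\,d$ words of memory, so the memory can be polynomially smaller than the output. The algorithm can be made to run in input sparsity time, with an additive term that does not depend on $\epsilon$.

The algorithm is leverage score sampling with a small feedback term, computed from counters attached to a few stored rows. We show that this feedback makes the error matrix obey the concentration inequalities of free probability, whose leading term has no logarithmic factor.
\end{abstract}

\section{Introduction}

\subsection{Background}

Many computations on a tall matrix $A\in\mathbb R^{n\times d}$ depend only on the quadratic form $A^\top A$. They can be run on any shorter matrix $\tilde A$ with nearly the same form. When $\tilde A$ consists of rescaled rows of $A$, it inherits their sparsity, and when $A$ is the incidence matrix of a graph, $\tilde A$ is a spectral sparsifier.

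There are two classical ways to choose the rows. Independent sampling by leverage scores achieves relative error $\epsilon$ with $\Oh(d\log d/\epsilon^2)$ rows \cite{SS}, and needs only a constant factor approximation of $A^\top A$ to set its probabilities. The barrier method of Batson, Spielman and Srivastava \cite{BSS} achieves the optimal $\Oh(d/\epsilon^2)$ rows, but each of its choices depends on the error made so far, which must be known to precision $\epsilon$. When the rows arrive in a stream, this becomes a difference in memory.

\subsection{Memory in Streaming and Online Row Sampling}

Cohen, Musco and Pachocki \cite{CMP} introduced the online model, in which the fate and the weight of a row are fixed on its arrival. Kept rows go to an output stream, and are not charged to working memory unless the algorithm stores them too. The goal is
\[
(1-\epsilon)A^\top A-\delta I\preceq \tilde A^\top\tilde A\preceq(1+\epsilon)A^\top A+\delta I .
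\]
Put $\kappa=2+\epsilon\norm A^2/\delta$. Their main theorem states that an algorithm called \textsc{Online-Sample} achieves this with $\Oh(d\log d\log\kappa/\epsilon^2)$ rows. A variant, \textsc{Slim-Sample}, does so without the factor $\epsilon^{-2}$ in its memory. They also prove that $\Omega(d\log\kappa/\epsilon^2)$ rows are necessary when $\kappa$ and $\epsilon\sqrt d$ exceed suitable constants, and they match this bound with a barrier algorithm, \textsc{Online-BSS}, which stores $d^2$ numbers. They observe that \textsc{Online-BSS} can be run on the output of the sampler, at the price of bringing the factor $\epsilon^{-2}$ back into the memory.

To our knowledge, later work has not removed this tradeoff. Braverman et al.\ \cite{BDM} derandomize \textsc{Online-BSS} with a logarithmic loss and quadratic memory. Woodruff and Yasuda \cite{WY} replace $\log\kappa$ by $\log n$ for polynomially bounded integer matrices. Goranci et al.\ \cite{GKPZZ} prove that online leverage score sampling withstands adaptive adversaries. Their row count has the extra logarithm, and their memory is proportional to their output. Streaming algorithms that may retract rows \cite{KPPS,CWXZ} hold their answer in memory, and so store $\Omega(d/\epsilon^2)$ rows in the worst case.

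\subsection{Our Results}

We remove the factor $\log d$ from the main theorem of \cite{CMP} using working memory that is nearly linear in $d$ and does not grow as $\epsilon\to0$. Table~\ref{tab} gives the comparison. There $N$ is a known upper bound on $n$ and $d$. For example, on a graph with $\epsilon=d^{-1/3}$, the memory needed to produce a sparsifier of the optimal online size drops from about $d^{5/3}$ words to $d\,\mathrm{polylog}\,d$ words.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Algorithm & Rows output & Working memory\\
\hline
\textsc{Online-Sample} \cite{CMP} & $d\log d\log\kappa/\epsilon^2$ & $d\log d\log\kappa/\epsilon^2$ rows\\
\textsc{Slim-Sample} \cite{CMP} & $d\log d\log\kappa/\epsilon^2$ & $d\log d\log\kappa$ rows\\
\textsc{Online-BSS} \cite{CMP} & $d\log\kappa/\epsilon^2$ & $d^2$ numbers\\
Sampling, then \textsc{Online-BSS} \cite{CMP} & $d\log\kappa/\epsilon^2$ & $d\log d\log\kappa/\epsilon^2$ rows\\
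Theorem~\ref{thm:main}, every $\epsilon$ & $d\log\kappa/\epsilon^2$ & $d\log\kappa\log^{11}N$ rows\\
Theorem~\ref{thm:small}, $\epsilon\lesssim\log^{-5}N$ & $d\log\kappa/\epsilon^2$ & $d\log\kappa\log^{4}N$ rows\\
\hline
\end{tabular}
\caption{Online row sampling, up to constant factors.}
\label{tab}
\end{table}

For small $\epsilon$ our row count holds with high probability, and its leading term is arbitrarily close to $4d\ln\kappa/\epsilon^2$. A second version of the algorithm spends polylogarithmic time per nonzero of $A$ and solves only $d\log\kappa\cdot\mathrm{polylog}\,N$ linear systems (Theorem~\ref{thm:fast}), whereas \textsc{Online-BSS} solves systems for every row it receives. We also record that $\Omega(d)$ bits of memory are necessary (Theorem~\ref{thm:lower}).

As in \cite{CMP}, the stream is fixed in advance and arithmetic is exact. Our memory is larger than that of \textsc{Slim-Sample} by a polylogarithmic factor. When $\epsilon\gtrsim\log^{-5}N$, the composition in the fourth line of the table already has nearly linear memory, and we simply use it. Our contribution is the entire remaining range of $\epsilon$.

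Several ideas come from earlier work. The feedback rule is a sampling version of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, which Dwivedi and Mackey \cite{DM} extended to kernels. The concentration inequality is due to Brailovskaya and van Handel \cite{BH}, building on \cite{BBH}. Suppressing the large directions of a covariance so that such an inequality applies is the idea of Bansal, Jiang and Meka \cite{BJM}, in offline matrix discrepancy; see \cite{WLZ} for a derandomization with applications to sparsification. Approximating a kernel from landmarks drawn by ridge leverage scores is standard \cite{AM,CLV}.

We add three steps. We find one kernel that controls the error of every prefix, although the norm in which error is measured keeps changing (Lemma~\ref{lem:kernel}). We show that it suffices for each landmark to monitor only the rows that arrive after it (Lemmas~\ref{lem:triangular} and~\ref{lem:landmarks}). Finally, we reduce the dependent sampling process to a sum of independent matrices (Lemma~\ref{lem:feedback}).

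\section{Overview}

Let $a_1,\dots,a_n$ be the rows of $A$, which we may assume are nonzero. Let $A_t$ consist of the first $t$ rows, and let $\tilde A_t$ be the output after they have been read. Unmarked norms are Euclidean or spectral. Set
\[
\lambda=\delta/\epsilon,\qquad H_t=A_t^\top A_t+\lambda I,\qquad D=\ln\det(H_n/\lambda)\le d\ln\kappa .
\]
We will obtain the guarantee of the introduction for all prefixes at once:
\begin{equation}\label{eq:goal}
-\epsilon H_t\preceq\tilde A_t^\top\tilde A_t-A_t^\top A_t\preceq\epsilon H_t\qquad(t=1,\dots,n).
\end{equation}
The online ridge leverage score of row $t$ is $\tau_t^*=a_t^\top H_t^{-1}a_t$. Since $\det H_{t-1}=(1-\tau_t^*)\det H_t$, we have $\sum_t\tau_t^*\le D$. This is the determinant argument of \cite{CMP}.

Fix a constant $\gamma\in(0,1/4]$. We write $C,C_0,C_1$ for absolute constants, of which $C$ may change between occurrences. Constants in $\Oh(\cdot)$ may depend on $\gamma$. By increasing $N\ge\max(n,d)$, we may assume that it is large in terms of $\gamma$. Put $\ell=20\ln N$. \emph{With high probability} means with probability at least $1-N^{-10}$. Each of our union bounds covers $\Oh(N^2)$ events of probability $\Oh(Ne^{-\ell})$.

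An algorithm \emph{stores $m$ rows} if its memory consists of $m$ input rows and $\Oh(m+d)$ numbers. This suffices to solve any positive definite system whose matrix is a linear combination of $I$ and the outer products of the stored rows: conjugate gradients finishes in $d$ iterations without forming the matrix.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ and $\delta>0$ there is an online algorithm that outputs
\[
\Oh(1+D/\epsilon^2)=\Oh(d\log\kappa/\epsilon^2)
\]
rows in expectation and, with high probability, satisfies \eqref{eq:goal} and stores $\Oh((D+1)\log^{11}N)$ rows.
\end{theorem}

To explain the algorithm, suppose that we keep row $t$ independently with probability $c\tau_t^*$. The normalized error
\[
X=H_n^{-1/2}(\tilde A^\top\tilde A-A^\top A)H_n^{-1/2}
\]
has $\E X^2\preceq I/c$, but its norm can be of order $\sqrt{\log d/c}$, for instance when $X$ is diagonal. By \cite{BH}, the logarithm disappears if the summands are small and every linear functional of $X$ of unit Frobenius norm has variance well below $1/(c\ell^3)$. The covariance of $X$, viewed as a vector in $\mathbb R^{d^2}$, has trace at most $d/c$. So only $\Oh(d\ell^3)$ of its eigenvalues are too large, \emph{regardless of $c$}. We therefore aim to track about that many statistics of the error and steer them towards zero. The difficulty is that the right statistics depend on rows that have not yet arrived.

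The algorithm, \textsc{Feedback-Sample}, is in Figure~\ref{fig:alg}. It obtains leverage scores from the following subroutine, which is \textsc{Online-Sample} with $\log N$ in place of $\log d$.

\medskip\noindent
\textsc{Coarse-Sample}$(\alpha)$. Start from $M_0=\lambda I$. On row $t$, let $m_t=a_t^\top M_{t-1}^{-1}a_t$, and take any estimate $\tilde m_t\in[m_t,2m_t]$. With probability $\pi_t=\min(1,16\ell\alpha^{-2}\tilde m_t)$, store the row and set $M_t=M_{t-1}+a_ta_t^\top/\pi_t$. Otherwise set $M_t=M_{t-1}$.
\medskip

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
$\tilde A=\textsc{Feedback-Sample}(A,\epsilon,\delta)$
\begin{enumerate}
\item Set $L=\ell^3/\gamma^4$, $\theta=\gamma^2/\ell$ and $c=(2+C_0\gamma)^2/\epsilon^2$. Start with an empty set $J$ of landmarks and an empty vector $s$ of counters.
\item For $t=1,\dots,n$:
\begin{enumerate}
\item Pass $a_t$ to \textsc{Coarse-Sample}$(\gamma)$, and let $\tau_t=a_t^\top M_t^{-1}a_t$.
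\item With probability $r_t=\min(1,32\ell L\tau_t)$, add $t$ to $J$, store $a_t$ and $\tau_t$, and create a counter $s(t)=0$.
\item If $t\in J$ or $(1+\theta)c\tau_t>1$, output $a_t$ unscaled and go to the next row.
\item For $j\in J$, let
$\displaystyle\psi_t(j)=L\,\frac{(a_j^\top M_t^{-1}a_t)^2}{\tau_t\sqrt{r_j\tau_j}}$.
\item Let $p_t=c\tau_t$. Let $q_t$ be the point of $[(1-\theta)p_t,(1+\theta)p_t]$ closest to $p_t-\tau_t\ip{\psi_t}{s}$.
\item Draw $x_t\in\{0,1\}$ with mean $q_t$. If $x_t=1$, output $a_t/\sqrt{p_t}$. In either case, set $s\leftarrow s+(x_t-p_t)\psi_t$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{Leverage score sampling with feedback. The constant $C_0$ is fixed in Lemma~\ref{lem:feedback}.}
\label{fig:alg}
\end{figure}

The counter $s(j)$ measures how much the rows resembling landmark $a_j$ have been oversampled since time $j$. A new row is kept slightly less often if the landmarks it resembles have positive counters. It is rescaled according to $p_t$, not $q_t$, so that the change in probability corrects past error. For a graph, $\psi_t(j)$ is a rescaling of the energy on edge $j$ when current is sent between the endpoints of edge $t$.

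\begin{theorem}\label{thm:small}
Let $\epsilon\le\epsilon_0:=\gamma^7/(2\ell^5)$. With high probability, \textsc{Feedback-Sample} satisfies \eqref{eq:goal}, stores $\Oh((D+1)\log^4N)$ rows, and outputs at most
\[
(4+C\gamma)D/\epsilon^2+\Oh(\log N)
\]
rows. The expected number of rows it outputs is at most $(4+C\gamma)D/\epsilon^2+1$.
\end{theorem}

\begin{corollary}
Let the edges of a simple graph on $d$ vertices, with weights in $[1,d^{\Oh(1)}]$, arrive online. For every $\epsilon\in(0,1)$ we can output $\Oh(d\log d/\epsilon^2)$ edges in expectation so that, with high probability, the output is at all times a $(1\pm\epsilon)$ spectral sparsifier and the working memory is $\Oh(d\log^{12}d)$ words. For $\epsilon\le\epsilon_0$ the memory is $\Oh(d\log^5d)$ words.
\end{corollary}
\begin{proof}
Use accuracy $\epsilon/2$, $\lambda=d^{-2}$ and $N=\Oh(d^2)$, so that $D=\Oh(d\log d)$. The nonzero eigenvalues of each Laplacian $A_t^\top A_t$ are at least $d^{-2}$, and the error matrix vanishes on its kernel. Hence \eqref{eq:goal} gives relative error $\epsilon$.
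\end{proof}

Step 2(d) solves a linear system for each row. In Section~\ref{sec:fast} we replace $\psi_t$ by a sparse random vector that can be read off a small sketch.

\begin{theorem}\label{thm:fast}
The accuracy and row count of Theorem~\ref{thm:main}, and for $\epsilon\le\ell^{-8}$ the row count of Theorem~\ref{thm:small}, are achieved by an online algorithm with the following costs, with high probability. It holds $(D+1)\ell^{\Oh(1)}$ rows and $(D+d)\ell^{\Oh(1)}$ numbers, solves $(D+1)\ell^{\Oh(1)}$ linear systems, and takes total time
\[
\big(\nnz(A)+\xi(D+d)^3\big)\,\ell^{\Oh(1)},
\]
where $\xi$ is the largest number of nonzeros in a row. With $\Oh(d^2)$ more numbers in memory, the factor $\xi$ can be dropped.
\end{theorem}

\section{Analysis of the Sampling Scheme}\label{sec:analysis}

We use two concentration inequalities. In both, the matrices are real and symmetric, of dimension at most $N$. We write $\E_{t-1}$ for expectation given the past.

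\begin{theorem}[Matrix Freedman inequality \cite{Tropp}]\label{thm:freedman}
Let $X_t$ be martingale differences such that, almost surely, $\norm{X_t}\le R$ and $\norm{\sum_t\E_{t-1}X_t^2}\le\sigma^2$. Then $\norm{\sum_tX_t}\le\sigma\sqrt{2\ell}+R\ell$, except with probability $2Ne^{-\ell}$.
\end{theorem}

\begin{corollary}\label{cor:chernoff}
Let $0<\alpha\le1$, and let $Y_t\succeq0$ be an adapted sequence with $\sum_t\E_{t-1}Y_t\preceq I$. Suppose that, given the past, each $Y_t$ is deterministic or has norm at most $\alpha^2/(8\ell)$. Then $\norm{\sum_t(Y_t-\E_{t-1}Y_t)}\le\alpha$, except with probability $2Ne^{-\ell}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:freedman} with $R=\sigma^2=\alpha^2/(8\ell)$.
\end{proof}

\begin{theorem}[Brailovskaya and van Handel \cite{BH}]\label{thm:free}
Let $X$ be a sum of independent centered matrices, each of norm at most $R$. Suppose that $\norm{\E X^2}\le\sigma^2$, and that $\E\ip{Y}{X}^2\le v^2$ for every matrix $Y$ with $\norm Y_F\le1$. Then, except with probability $2Ne^{-\ell}$,
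\[
\norm X\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\ell^{3/4}+v\ell^{1/2}+R^{1/3}\sigma^{2/3}\ell^{2/3}+R\ell\big).
\]
\end{theorem}

This is the sharp matrix concentration theorem of \cite[Section 2.3.2]{BH}, combined with the bounds $\norm{X_{\rm free}}\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$ recalled in that paper.

\subsection{Leverage Score Estimates}

The first lemma is essentially in \cite{CMP}. We prove the form we need.

\begin{lemma}\label{lem:coarse}
Let $\alpha\le1/2$. With high probability, \textsc{Coarse-Sample}$(\alpha)$ stores $\Oh((D+1)\ell/\alpha^2)$ rows and satisfies $(1-\alpha)H_t\preceq M_t\preceq(1+\alpha)H_t$ for all $t$.
\end{lemma}
\begin{proof}
Let $t^*$ be the first time at which the approximation fails, or $\infty$ if there is none. For $t\le t^*$, the number $m_t$ is within a factor $2$ of $a_t^\top H_{t-1}^{-1}a_t=\tau_t^*/(1-\tau_t^*)$. Hence $m_t\ge\tau_t^*/2$ and $\min(1,m_t)\le4\tau_t^*$.

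Fix $k$. Let $Y_t=H_k^{-1/2}(M_t-M_{t-1})H_k^{-1/2}$ for $t\le\min(k,t^*)$, and let $Y_t=0$ otherwise. In the first case, either $\pi_t=1$ or $\norm{Y_t}\le\tau_t^*/\pi_t\le\alpha^2/(8\ell)$. Corollary~\ref{cor:chernoff} gives $\Prob[t^*=k]\le2Ne^{-\ell}$. Also $\sum_{t\le t^*}\pi_t\le128\ell D/\alpha^2$, so the scalar case of Theorem~\ref{thm:freedman} bounds the number of stored rows.
\end{proof}

Step 2(a) does not depend on the other steps. We condition on its entire run, and assume that the conclusion of Lemma~\ref{lem:coarse} holds with $\alpha=\gamma$. For use in Section~\ref{sec:fast}, we allow any fixed scores satisfying
\begin{equation}\label{eq:tau}
a_t^\top M_t^{-1}a_t\le\tau_t\le(1+\gamma)\,a_t^\top M_t^{-1}a_t .
\end{equation}
It follows that
\begin{equation}\label{eq:tau2}
\tau_t^*\le(1+\gamma)\tau_t,\qquad\tau_t\le2,\qquad\textstyle\sum_t\tau_t\le(1+3\gamma)D .
\end{equation}

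\subsection{A Kernel and Its Landmarks}

Define an $n\times n$ matrix $K$ by comparing each pair of rows at the time the later one arrives:
\[
K_{jt}=\frac{\big(a_j^\top M_{\max(j,t)}^{-1}a_t\big)^2}{\sqrt{\tau_j\tau_t}} .
\]
By \eqref{eq:tau}, $K_{tt}\le\tau_t$. This one matrix controls the normalized error of every prefix.

\begin{lemma}\label{lem:kernel}
Fix $k$, and let $u_t=H_k^{-1/2}a_t$. Every vector $w$ supported on $\{1,\dots,k\}$ satisfies
\[
\Big\|\sum_{t\le k}w_t\,\frac{u_tu_t^\top}{\sqrt{\tau_t}}\Big\|_F^2\le4\,w^\top Kw .
\]
In particular, $K\succeq0$.
\end{lemma}
\begin{proof}
Let $Q_i=M_i^{-1}\otimes M_i^{-1}$ and $\phi_i=\sum_{t\le i}w_t(a_t\otimes a_t)/\sqrt{\tau_t}$. Comparing the coefficients of $w_jw_t$ shows that
\[
w^\top Kw=\phi_k^\top Q_k\phi_k+\sum_{i<k}\phi_i^\top(Q_i-Q_{i+1})\phi_i .
\]
Since $M_i\preceq M_{i+1}$, we have $Q_i\succeq Q_{i+1}$, so the last sum is nonnegative. Since $M_k\preceq2H_k$, we have $4Q_k\succeq H_k^{-1}\otimes H_k^{-1}$. The left side of the lemma equals $\phi_k^\top(H_k^{-1}\otimes H_k^{-1})\phi_k$.
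\end{proof}

The usual way to approximate a kernel is to sample its columns. We cannot do so, because column $j$ involves rows that were discarded before $a_j$ arrived. Instead we sample columns of the lower triangular matrix $T$ defined by $T+T^\top=K$. The next lemma shows that $T$ controls $K$, and that its columns have small ridge leverage scores.

\begin{lemma}\label{lem:triangular}
Let $T$ be lower triangular with $T+T^\top=K\succeq0$, and let $T_j$ be its $j$th column. For $L>0$, put $\Omega=I+L^2TT^\top$. Then
\[
LK\preceq\Omega\qquad\text{and}\qquad L^2\,T_j^\top\Omega^{-1}T_j\le LK_{jj}\quad\text{for all }j .
\]
\end{lemma}
\begin{proof}
The first claim is $(I-LT)(I-LT)^\top\succeq0$. For the second, note that
\[
L^2T^\top\Omega^{-1}T=I-(I+L^2T^\top T)^{-1}.
\]
The triangular matrix $Z=I+LT$ satisfies $Z^\top Z=I+LK+L^2T^\top T\succeq I+L^2T^\top T$. Therefore
\[
\big[(I+L^2T^\top T)^{-1}\big]_{jj}\ge\big[Z^{-1}Z^{-\top}\big]_{jj}\ge\big((Z^{-1})_{jj}\big)^2=(1+LK_{jj}/2)^{-2}\ge1-LK_{jj}.\qedhere
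\]
\end{proof}

Call a row \emph{light} if it reaches step 2(d). Let $\cI$ be the set of light rows, and let $K_\cI$ be the corresponding principal submatrix of $K$. All other rows are output unscaled and cause no error. From now on $J$ denotes the final set of landmarks, and $\psi_t(j)=0$ for $j>t$. Neither $\cI$ nor the vectors $\psi_t$ depend on the coins $x_t$.

For any vectors $(\psi_t)_{t\in\cI}$, let $G$ be the matrix with entries $G_{it}=\sqrt{\tau_i\tau_t}\,\ip{\psi_i}{\psi_t}$. We call the vectors \emph{$\rho$-admissible}, where $\rho\ge1$, if
\begin{equation}\label{eq:adm}
\norm{\psi_t}^2\le\rho\ \text{ for all }t\in\cI\qquad\text{and}\qquad LK_\cI\preceq16(I+G).
\end{equation}

\begin{lemma}\label{lem:landmarks}
With high probability over the landmarks, $|J|=\Oh((D+1)\ell^4)$, and the vectors of step 2(d) satisfy $\norm{\psi_t}^2\le4L^2$ and $LK_\cI\preceq2(I+G)$. In particular, they are $4L^2$-admissible.
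\end{lemma}
\begin{proof}
The landmarks are chosen independently, and the bound on $|J|$ follows from \eqref{eq:tau2} and Theorem~\ref{thm:freedman}.

Apply Corollary~\ref{cor:chernoff}, with $\alpha=1/2$, to
\[
Y_j=\mathbf 1[j\in J]\,\frac{L^2}{r_j}\,\Omega^{-1/2}T_jT_j^\top\Omega^{-1/2}.
\]
If $r_j<1$, Lemma~\ref{lem:triangular} gives $\norm{Y_j}\le L\tau_j/r_j=1/(32\ell)$, as required. Thus, with high probability,
\[
LK\preceq\Omega\preceq2\Big(I+L^2\sum_{j\in J}T_jT_j^\top/r_j\Big).
\]
For $t\in\cI$ and $j\in J$ we have $t\ne j$, so $LT_{tj}/\sqrt{r_j}=\sqrt{\tau_t}\,\psi_t(j)$. Restricting the last display to $\cI$ gives $LK_\cI\preceq2(I+G)$.

Next, $\tau_j^*/r_j\le1/(32\ell)$ whenever $r_j<1$. Another application of Corollary~\ref{cor:chernoff} shows that, with high probability, for all $t$,
\[
\sum_{j\in J,\ j\le t}a_ja_j^\top/r_j\preceq\tfrac32H_t\preceq4M_t .
\]
For $t\in\cI$ and $j\in J$, define
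\begin{equation}\label{eq:flow}
f_t(j)=\mathbf 1[j<t]\,\frac{a_j^\top M_t^{-1}a_t}{\sqrt{r_j\tau_t}},\qquad\text{so that}\qquad\psi_t(j)=L\sqrt{r_j/\tau_j}\;f_t(j)^2 .
\end{equation}
The preceding bound and \eqref{eq:tau} give $\norm{f_t}^2\le4$. For $j<t$, Cauchy--Schwarz and $M_t\succeq M_j$ give $(a_j^\top M_t^{-1}a_t)^2\le\tau_j\tau_t$, that is, $(r_j/\tau_j)f_t(j)^2\le1$. Hence $\norm{\psi_t}^2\le L^2\norm{f_t}^2\le4L^2$.
\end{proof}

\subsection{The Effect of Feedback}

We now condition on the landmarks as well. In this subsection all indices range over $\cI$.

\begin{lemma}\label{lem:feedback}
There is an absolute constant $C_0$ with the following property. Run steps 2(e) and 2(f) with any fixed $\rho$-admissible vectors and any $c\ge\rho\ell^4/\gamma^6$. Then, with high probability, for every $k$,
\[
\big\|H_k^{-1/2}(\tilde A_k^\top\tilde A_k-A_k^\top A_k)H_k^{-1/2}\big\|\le(2+C_0\gamma)/\sqrt c .
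\]
\end{lemma}

We assume these hypotheses until the lemma is proved. Put $y_t=x_t-p_t$ and $z_t=x_t-q_t$. The error is linear in the $y_t$. The $z_t$ are martingale differences, with $|z_t|\le1$ and $\E_{t-1}z_t^2\le2c\tau_t$. If step 2(e) never had to truncate its probability, we would have
\begin{equation}\label{eq:rec}
y_t=z_t-\tau_t\sum_{j<t}\ip{\psi_t}{\psi_j}\,y_j .
\end{equation}
Let $\Lambda=\mathrm{diag}(\tau_t)$, and let $B$ be the identity plus the strictly lower triangular part of $G$. The recursion says that $B\Lambda^{-1/2}y=\Lambda^{-1/2}z$. Its solution is therefore $Fz$, where
\[
F=\Lambda^{1/2}B^{-1}\Lambda^{-1/2}.
\]
The matrix $F$ is deterministic and lower triangular, with unit diagonal. Passing to a prefix of the stream replaces $\Lambda$, $G$, $B$ and $F$ by their leading principal blocks, and preserves \eqref{eq:adm}. So the next lemma applies to every prefix.

\begin{lemma}\label{lem:response}
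\leavevmode
\begin{enumerate}
\item[(a)] $F\Lambda F^\top\preceq(1+\gamma)\,\Lambda^{1/2}(I+G)^{-1}\Lambda^{1/2}$.
\item[(b)] For all $i$ and $t$, $\ \norm{\sum_{j\le t}F_{ji}\psi_j}^2\le\rho$ and $\sum_{j>i}F_{ji}^2/\tau_j\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Light rows have $\tau_t\le1/c$, so $G_{tt}\le\rho/c\le\gamma/2$. From $(B-I)^\top(B-I)\succeq0$ we get
\[
B^\top B\succeq B+B^\top-I=I+G-\mathrm{diag}(G)\succeq(1-\gamma/2)(I+G).
\]
Since $F\Lambda F^\top=\Lambda^{1/2}(B^\top B)^{-1}\Lambda^{1/2}$, this proves (a).

For (b), the $i$th column of $F$ solves \eqref{eq:rec} when $z$ is the $i$th unit vector. Follow the partial sums $h$ of $\sum_jF_{ji}\psi_j$. They are zero before time $i$ and equal $\psi_i$ at time $i$. At a later time $t$, we add $F_{ti}\psi_t$ to $h$, where $F_{ti}=-\tau_t\ip{\psi_t}{h}$. This decreases $\norm h^2$ by
\[
(2-G_{tt})\,\tau_t\ip{\psi_t}{h}^2\ge F_{ti}^2/\tau_t .
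\]
Both claims follow from $\norm{\psi_i}^2\le\rho$.
\end{proof}

\begin{lemma}\label{lem:noclip}
With high probability, $y=Fz$.
\end{lemma}
\begin{proof}
Define $\hat y=Fz$, using the variables $z_t$ of the actual process. It suffices to show that every $\chi_t:=\sum_{j<t}\ip{\psi_t}{\psi_j}\hat y_j$ satisfies $|\chi_t|\le\theta c$. Indeed, if $y_j=\hat y_j$ for $j<t$, then $\ip{\psi_t}{s}=\chi_t$ at time $t$. No truncation then occurs, and $y_t=z_t-\tau_t\chi_t=\hat y_t$.

Write $\chi_t=\sum_{i<t}\beta_iz_i$, with the deterministic coefficients $\beta_i=\ip{\psi_t}{\sum_{j<t}F_{ji}\psi_j}$. By Lemma~\ref{lem:response}(b), $|\beta_i|\le\rho$. Let $\Psi$ have rows $\sqrt{\tau_j}\,\psi_j^\top$ for $j<t$. By Lemma~\ref{lem:response}(a), applied to the prefix before $t$,
\[
\sum_{i<t}\tau_i\beta_i^2\le2\,\psi_t^\top\Psi^\top(I+\Psi\Psi^\top)^{-1}\Psi\psi_t\le2\rho .
\]
Theorem~\ref{thm:freedman} now gives, with high probability,
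\[
|\chi_t|\le\sqrt{8c\rho\ell}+\rho\ell\le4\gamma^3\ell^{-3/2}c\le\theta c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feedback}]
Fix $k$ and restrict to the light rows $t\le k$. Let $u_t=H_k^{-1/2}a_t$ and $U_t=u_tu_t^\top/(c\tau_t)$. We have $\sum_tu_tu_t^\top\preceq I$ and $\norm{u_t}^2\le(1+\gamma)\tau_t$. On the event of Lemma~\ref{lem:noclip}, the normalized error is
\[
\sum_ty_tU_t=\sum_iz_iV_i,\qquad\text{where}\qquad V_i=\sum_tF_{ti}U_t .
\]
The matrices $V_i$ are deterministic. We bound $\sum_iz_iV_i$ without conditioning on that event, starting with three estimates on the $V_i$.

\medskip\noindent\emph{Matrix variance.}
For any $Q\succeq0$ we have $\sum_{j,t}Q_{jt}U_jU_t\succeq0$, as one sees by writing $Q$ as a sum of rank one terms. Lemma~\ref{lem:response}(a) implies $F\Lambda F^\top\preceq(1+\gamma)\Lambda$. Hence
\begin{equation}\label{eq:sigma}
\sum_ip_iV_i^2=c\sum_{j,t}(F\Lambda F^\top)_{jt}U_jU_t\preceq(1+\gamma)c\sum_t\tau_tU_t^2\preceq\sigma^2I,\qquad\sigma:=\frac{1+\gamma}{\sqrt c}.
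\end{equation}

\medskip\noindent\emph{Variance of linear functionals.}
Let $\norm Y_F\le1$ and $g_t=u_t^\top Yu_t/\sqrt{\tau_t}$. By Cauchy--Schwarz, Lemma~\ref{lem:kernel} and \eqref{eq:adm}, every $w$ satisfies
\[
\ip wg^2\le4\,w^\top K_\cI w\le\frac{64}{L}\,w^\top(I+G)w .
\]
Taking $w=(I+G)^{-1}g$ gives $g^\top(I+G)^{-1}g\le64/L$. Since $\ip Y{U_t}=g_t/(c\sqrt{\tau_t})$, Lemma~\ref{lem:response}(a) yields
\begin{equation}\label{eq:v}
\sum_ip_i\ip Y{V_i}^2\le\frac2c\,g^\top(I+G)^{-1}g\le\frac{128}{cL}\le v^2,\qquad v:=\frac{12\gamma^2}{\ell^{3/2}\sqrt c}.
\end{equation}

\medskip\noindent\emph{Size of the summands.}
For a unit vector $w$, Cauchy--Schwarz and Lemma~\ref{lem:response}(b) give
\[
\Big|\sum_{t>i}F_{ti}\,w^\top U_tw\Big|\le\frac1c\Big(\sum_{t>i}\frac{F_{ti}^2}{\tau_t}\Big)^{1/2}\Big(\sum_t\frac{(u_t^\top w)^4}{\tau_t}\Big)^{1/2}\le\frac{\sqrt{2\rho}}c .
\]
Also $\norm{U_i}\le2/c$. Therefore
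\begin{equation}\label{eq:R}
\norm{V_i}\le\frac{4\sqrt\rho}c\le R:=\frac{4\gamma^3}{\ell^2\sqrt c}.
\end{equation}

\medskip\noindent\emph{Reduction to an independent sum.}
Realize the coins as $x_i=\mathbf 1[\omega_i<q_i]$, with independent $\omega_i$ uniform on $[0,1]$. Split
\[
z_i=z_i'+z_i'',\qquad z_i'=\mathbf 1[\omega_i<p_i]-p_i .
\]
The $z_i'$ are independent and centered, with $|z_i'|\le1$ and variance at most $p_i$. By \eqref{eq:sigma}--\eqref{eq:R}, Theorem~\ref{thm:free} applies to $\sum_iz_i'V_i$ with parameters $\sigma,v,R$. Each of its four error terms is at most $C\gamma/\sqrt c$. So, with high probability,
\[
\Big\|\sum_iz_i'V_i\Big\|\le(2+C\gamma)/\sqrt c .
\]
Given the past, $z_i''$ is, up to sign, a centered Bernoulli variable with parameter $|q_i-p_i|\le\theta p_i$. By \eqref{eq:sigma}, \eqref{eq:R} and Theorem~\ref{thm:freedman}, with high probability,
\[
\Big\|\sum_iz_i''V_i\Big\|\le\sigma\sqrt{2\theta\ell}+R\ell\le C\gamma/\sqrt c .
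\]
Add the two bounds and take a union bound over $k$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Lemmas~\ref{lem:coarse} and~\ref{lem:landmarks} bound the memory, and give admissibility with $\rho=4L^2$. Since $\epsilon\le\epsilon_0$, we have $c\ge\epsilon^{-2}\ge\rho\ell^4/\gamma^6$. Lemma~\ref{lem:feedback} and the choice of $c$ then give \eqref{eq:goal}.

Condition on a successful run of step 2(a). Given the past, row $t$ is output with probability at most $r_t+(1+\theta)c\tau_t\le(1+2\gamma)c\tau_t$. By \eqref{eq:tau2}, these bounds sum to a number $\bar n\le(4+C\gamma)D/\epsilon^2$. By Theorem~\ref{thm:freedman}, with high probability the number of output rows is at most $\bar n+\sqrt{2\bar n\ell}+\ell\le(1+\gamma)\bar n+\Oh(\ell)$. Unsuccessful runs of step 2(a) add at most $nN^{-10}\le1$ to the expectation.
\end{proof}

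For larger $\epsilon$ we use \cite[Theorem 4.1]{CMP}, together with the determinant bound on the sum of online scores. In our notation it says that \textsc{Online-BSS}$(A,\epsilon,\delta)$ always satisfies \eqref{eq:goal} and outputs $\Oh(D/\epsilon^2)$ rows in expectation. For each row, that algorithm solves two positive definite systems. Their matrices start at $\delta I$ and change by a multiple of $a_ta_t^\top$ at step $t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=1/4$. If $\epsilon\le\epsilon_0$, use Theorem~\ref{thm:small}. Otherwise use the composition suggested in \cite{CMP}: run \textsc{Coarse-Sample}$(\epsilon/3)$, and pass each stored row $a_t/\sqrt{\pi_t}$ to \textsc{Online-BSS} with parameters $\epsilon/3$ and $\delta/3$. By Lemma~\ref{lem:coarse}, with high probability this stores $\Oh((D+1)\ell/\epsilon_0^2)=\Oh((D+1)\ell^{11})$ rows, and the total error at time $t$ is bounded on both sides by $\frac\epsilon3H_t+\frac\epsilon3M_t\preceq\epsilon H_t$. The expected number of output rows is $\Oh(\epsilon^{-2}\,\E\ln\det(M_n/\lambda))$. This is $\Oh(D/\epsilon^2)$, because $\E M_n\preceq H_n$ and $\ln\det$ is concave and monotone.
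\end{proof}

\section{Input Sparsity Time Algorithm}\label{sec:fast}

We now arrange to solve linear systems only when a new row is stored. For the scores, we use the projection technique of \cite{SS}. Write $M_t=E^\top E$, where $E$ stacks $\sqrt\lambda I$ and the rescaled rows stored by \textsc{Coarse-Sample}. Initially, and whenever $M_t$ changes, draw a fresh Johnson--Lindenstrauss matrix $\Gamma$ with $\Oh(\ell)$ rows and compute $\Gamma EM_t^{-1}$. With a suitable scaling of $\Gamma$, with high probability $\norm{\Gamma EM_t^{-1}a}^2$ lies between $a^\top M_t^{-1}a$ and $(1+\gamma)a^\top M_t^{-1}a$, for all $t$ and all rows $a$ of $A$. This supplies $\tilde m_t$, and also scores satisfying \eqref{eq:tau}. In the analysis we may replace any incorrect estimate by the exact value, since with high probability this changes nothing.

It remains to replace $\psi_t$. By \eqref{eq:flow}, its entries are rescaled squares of the entries of $f_t$, and $\sqrt{\tau_t}f_t$ is obtained from $a_t$ by a linear map that rarely changes. A linear sketch can sample a few coordinates with probabilities proportional to $f_t(j)^2$. The next lemma is a standard combination of precision sampling \cite{AKO}, CountSketch \cite{CCF} and bit testing \cite{CM}. Sketches of electrical flows were used for sparsification in \cite{KLMMS}.

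\begin{lemma}\label{lem:sampler}
Let $0<\nu\le1/2$, and consider vectors indexed by a subset of $\{1,\dots,N\}$. There are a random matrix $S$, with independent columns and $(\ell/\nu)^{\Oh(1)}$ rows, and a decoder with access to the random choices defining $S$, such that the following holds. For every fixed $f$ with $\norm f\le2$, the decoder maps $Sf$ to a set $Z$ of at most $C\ell$ indices, and every index $j$ satisfies
\[
\big|9\,\Prob[j\in Z]-f(j)^2\big|\le\nu f(j)^2+18e^{-\ell}.
\]
Generating a column and decoding each take time $(\ell/\nu)^{\Oh(1)}$.
\end{lemma}
\begin{proof}
Let $\hat f(j)=f(j)/\sqrt{\zeta_j}$, with independent $\zeta_j$ uniform on $(0,1)$. For $x\ge2$ we have $\Prob[|\hat f(j)|\ge x]=f(j)^2/x^2$. The mean of $\sum_j\min(\hat f(j)^2,4)$ is
\[
\sum_jf(j)^2\big(1+\ln(4/f(j)^2)\big)\le8+4\ln N,
\]
where we used $x\ln(4/x)\le x\ln N+4/N$. By a Chernoff bound, the sum is at most $C\ell$ except with probability $e^{-\ell}$. Condition on such values of the $\zeta_j$. At most $C\ell$ indices are \emph{large}, meaning that $|\hat f(j)|\ge2$, and the squares of the other entries sum to at most $C\ell$.

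A \emph{table} sends each index to one of $\lceil C_1\ell^2/\nu^2\rceil$ buckets at random, with a random sign. Each bucket records the signed sum of its entries $\hat f(j)$. For each bit position, it also records the signed sum over those of its indices that have that bit set. Call the table \emph{good for $j$} if the other indices contribute at most $\nu$ in absolute value to each sum in the bucket of $j$. Another large index lands in that bucket with probability at most $C/C_1$. The remaining indices contribute variance at most $C\nu^2/(C_1\ell)$ to each of its at most $\ell$ sums. By Chebyshev's inequality, the table is good for $j$ with probability at least $0.9$ when $C_1$ is large. We use $C\ell$ independent tables. Except with probability $e^{-\ell}$, each index then has a majority of good tables.

The decoder reads one candidate from each bucket, setting a bit when its sum exceeds $1$ in absolute value, and ignores candidates outside the index set. This finds every large index. It estimates $\hat f(j)$ for each candidate by the median of the sign-corrected bucket sums, with error at most $\nu$. It returns the candidates whose estimates are at least $3$ in absolute value, or the empty set if there are more than $C\ell$ of them. Thus, except with probability $2e^{-\ell}$,
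\[
\{j:|\hat f(j)|\ge3+\nu\}\subseteq Z\subseteq\{j:|\hat f(j)|\ge3-\nu\}.
\]
The lemma follows from $|9/(3\pm\nu)^2-1|\le\nu$.
\end{proof}

We also need that no landmark is sampled too often.

\begin{lemma}\label{lem:load}
With high probability over \textsc{Coarse-Sample}, every $j$ satisfies
\[
\sum_{t>j}(a_j^\top M_t^{-1}a_t)^2\le8\ell\,a_j^\top M_j^{-1}a_j .
\]
\end{lemma}
\begin{proof}
Condition on the run up to time $j$, and put $\Phi=a_j^\top M_j^{-1}a_j$. For $t>j$, let
\[
\Delta_t=a_j^\top(M_{t-1}^{-1}-M_t^{-1})a_j\ge0,\qquad e_t=(a_j^\top M_{t-1}^{-1}a_t)^2 .
\]
Note that $\sum_t\Delta_t\le\Phi$. If row $t$ is stored, the Sherman--Morrison formula gives
\[
\Delta_t=\frac{e_t}{\pi_t+m_t},\qquad(a_j^\top M_t^{-1}a_t)^2=\frac{e_t}{(1+m_t/\pi_t)^2}.
\]
If $\pi_t=1$, the $t$th term of our sum is therefore at most $\Delta_t=\E_{t-1}\Delta_t$. If $\pi_t<1$, then $m_t\le\pi_t$, and the term is at most $e_t\le2\,\E_{t-1}\Delta_t$.

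Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\Phi^{-1}\sum_t(\frac12\E_{t-1}\Delta_t-\Delta_t)\big)$ has mean at most $1$. By Markov's inequality, $\sum_t\E_{t-1}\Delta_t\le2(\ell+1)\Phi$ except with probability $e^{-\ell}$.
\end{proof}

Condition on the scores and landmarks, and assume the events of Lemmas~\ref{lem:coarse}, \ref{lem:landmarks} and~\ref{lem:load}. As $r_j\ge\tau_j/2$, the vectors in \eqref{eq:flow} satisfy
\begin{equation}\label{eq:load}
\norm{f_t}^2\le4,\qquad\sum_{t\in\cI}\tau_tf_t(j)^2\le8\ell\tau_j/r_j\le16\ell .
\end{equation}
Set
\[
b^2=32\ell L^3,\qquad\nu=\frac1{16b\sqrt\ell},\qquad\mu=C\ell^2,\qquad\eta=\frac1{4b^2\mu},\qquad m=\lceil32\ell/\eta\rceil,
\]
with a sufficiently large constant in $\mu$. Take $m$ independent sketches $S_1,\dots,S_m$ from Lemma~\ref{lem:sampler}, adding a column to each when a landmark arrives. Let $Z_{t,i}$ be the set decoded from $S_if_t$, with the landmarks present at time $t$ as the index set. We keep one counter for each pair $(i,j)\in\{1,\dots,m\}\times J$, and replace step 2(d) by
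\[
\psi_t'(i,j)=\frac{9b}{\sqrt m}\,\mathbf 1[j\in Z_{t,i}] .
\]
All rows share the same sketches, so the sets $Z_{t,i}$ for different $t$ may be strongly correlated. The next proof uses only their marginal distributions and the independence of the $m$ sketches.

\begin{lemma}\label{lem:sparse}
With high probability, the vectors $\psi_t'$ are $\rho$-admissible with $\rho=\Oh(\ell^{11})$.
\end{lemma}
\begin{proof}
The norm bound is $\norm{\psi_t'}^2\le Cb^2\ell=\Oh(\ell^{11})$. Define $\cI\times J$ matrices by
\[
\bar W_{tj}=\sqrt{\tau_t}\,f_t(j)^2,\qquad(W_i)_{tj}=9\sqrt{\tau_t}\,\mathbf 1[j\in Z_{t,i}],
\]
and write $W=W_1$. Let $G$ and $G'$ be the matrices in \eqref{eq:adm} for the old and the new vectors. Then $G\preceq b^2\bar W\bar W^\top$ by \eqref{eq:flow}, and $G'=(b^2/m)\sum_iW_iW_i^\top$.

By Cauchy--Schwarz and \eqref{eq:load}, every vector $\beta$ satisfies
\[
\norm{\bar W\beta}^2\le4\sum_{t,j}\tau_tf_t(j)^2\beta_j^2\le64\ell\norm\beta^2,\qquad
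\E\norm{W\beta}^2\le C\ell\sum_{t,j}\tau_t\,\Prob[j\in Z_{t,1}]\,\beta_j^2\le\mu\norm\beta^2 .
\]
Lemma~\ref{lem:sampler} gives $|(\E W-\bar W)_{tj}|\le\nu\bar W_{tj}+26e^{-\ell}$. Hence $\norm{\E W-\bar W}\le8\nu\sqrt\ell+26Ne^{-\ell}\le1/b$, and
\begin{equation}\label{eq:mean}
G\preceq2b^2(\E W)(\E W)^\top+2I .
\end{equation}

The matrices $W_i$ can have large norm, so we pass to $P_i=W_i(W_i^\top W_i+\mu I)^{-1}W_i^\top$. These satisfy $0\preceq P_i\preceq I$ and $\mu P_i\preceq W_iW_i^\top$. For any vector $w$,
\[
w^\top P_1w=\max_\beta\big(2w^\top W\beta-\norm{W\beta}^2-\mu\norm\beta^2\big).
\]
Substitute the fixed vector $\beta=(\E W)^\top w/(2\mu)$ and take expectations. This shows that
\[
(\E W)(\E W)^\top\preceq2\mu\,\E P_1 .
\]
Now apply Corollary~\ref{cor:chernoff}, with $\alpha=1/2$, to the independent matrices $P_i/m$, conjugated by $(\E P_1+\eta I)^{-1/2}$. Their norms are at most $1/(m\eta)\le1/(32\ell)$. With high probability, therefore, $\E P_1\preceq\frac2m\sum_iP_i+\eta I$. Together with \eqref{eq:mean}, this gives
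\[
G\preceq4b^2\mu\,\E P_1+2I\preceq8G'+3I .
\]
By Lemma~\ref{lem:landmarks}, $LK_\cI\preceq2(I+G)\preceq16(I+G')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Suppose first that $\epsilon\le\ell^{-8}$. Then $c\ge\ell^{16}\ge\rho\ell^4/\gamma^6$ for the $\rho$ of Lemma~\ref{lem:sparse}, since $N$ is large. The vectors $\psi_t'$ do not depend on the coins $x_t$, so we may condition on them and apply Lemma~\ref{lem:feedback}. This proves \eqref{eq:goal}. The row count is bounded as in Theorem~\ref{thm:small}.

Let $A_J$ have rows $a_j^\top/\sqrt{r_j}$ for the current landmarks. We keep the matrices $\Gamma EM_t^{-1}$ and $S_iA_JM_t^{-1}$, which have $\ell^{\Oh(1)}$ rows in total. Multiplying them by $a_t$ gives the scores and all the sketches $S_if_t$. The vector $\psi_t'$ has $\ell^{\Oh(1)}$ nonzeros, so row $t$ is processed in time $\nnz(a_t)\ell^{\Oh(1)}$. The matrices are recomputed only when $M_t$ or $J$ changes, which happens $(D+1)\ell^{\Oh(1)}$ times. Each recomputation takes $\ell^{\Oh(1)}$ linear solves and passes over the stored rows. These matrices, the sketches and the counters occupy $(D+d)\ell^{\Oh(1)}$ numbers.

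If $\epsilon>\ell^{-8}$, use the composition from the proof of Theorem~\ref{thm:main}, with $\tilde m_t$ computed by projection. It stores $(D+1)\ell^{\Oh(1)}$ rows. Each stored row causes one recomputation and two solves in \textsc{Online-BSS}.

In both cases, conjugate gradients takes time $\xi d(D+d)\ell^{\Oh(1)}$ per solve. Alternatively, since the system matrices change by rank one updates, we can maintain their inverses explicitly in time $\Oh(d^2)$ per update or solve. This gives the two running times.
\end{proof}

\section{Memory Lower Bound}

The row count of Theorem~\ref{thm:main} is optimal by \cite[Theorem 5.1]{CMP}. A standard random access code argument \cite{Nayak} shows that memory linear in $d$ is needed even to discard most of the stream. Here memory is counted in bits, the output is write-only, and the algorithm may use a clock and a random tape for free.

\begin{theorem}\label{thm:lower}
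Let $\epsilon+\delta<1$ and $d\ge2$. Suppose that, on every stream of $n$ standard basis vectors of $\mathbb R^d$, an online algorithm satisfies \eqref{eq:goal} with probability at least $2/3$ and outputs at most $n/3$ rows in expectation. Then it uses $\Omega(d)$ bits of memory.
\end{theorem}
\begin{proof}
Let $d'=\lfloor d/2\rfloor$, and label $2d'$ basis vectors as $e_{i,x}$, with $i\le d'$ and $x\in\{0,1\}$. Draw $X\in\{0,1\}^{d'}$ uniformly. Let each row be $e_{i,X_i}$ for an independent uniform $i$. There is a time $t$ at which the row is output with probability at most $1/3$. If that row is replaced by $e_{i,1-X_i}$, it must be output with probability at least $2/3$, since dropping the first row in a new direction violates \eqref{eq:goal}.

Given the tape and the memory before time $t$, we can now guess $X_i$ as follows. Feed in $e_{i,x}$ for a uniform bit $x$. Answer $x$ if the row is dropped, and $1-x$ otherwise. Averaged over $i$, the guess is correct with probability at least $2/3$. Let $h_2$ be the binary entropy function. By Fano's inequality, the independence of the $X_i$ and the concavity of $h_2$, the memory carries at least $d'(1-h_2(1/3))$ bits of information about $X$, given the tape.
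\end{proof}

\section{Future Work}

Our proof needs the matrices $V_i$ to be independent of the sampling coins, and so does not apply to adaptive streams. We do not know whether the optimal row count can be attained against an adaptive adversary with memory nearly linear in $d$ and independent of $\epsilon$.

Of the four logarithms in the memory bound of Theorem~\ref{thm:small}, three come from the term $v^{1/2}\sigma^{1/2}\ell^{3/4}$ in Theorem~\ref{thm:free}. It remains open whether the optimal row count is possible within exactly the memory of \textsc{Slim-Sample}. For graphs, it would also be interesting to update the sketches of Section~\ref{sec:fast} instead of recomputing them, with the aim of polylogarithmic time per edge in the same memory.

\end{document}
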